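# Optimal Regret for Distribution-Aware Exploration in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nuara et al. (AAMAS 2020) state that a wide family of UCB-like algorithms for Gaussian Process bandits on $N$ arms, including their DAGP-UCB, has regret $O(\sqrt{\gamma_T T\log(NT/\delta)})$ with probability $1-\delta$. We show that this statement is false, and we prove a stronger bound for a subfamily whose bonus is the reduction of an $L^p$ norm of the uncertainty at the maximizer. Up to a lower-order term, the regret is $O(\sqrt{n_TT\log(N/\delta)})$, where $n_T=O(\gamma_T)$ is the effective dimension. This improves on the guarantee of GP-UCB, needs no knowledge of the horizon, and is optimal up to an absolute constant.

DAGP-UCB is the member with $p=1$. Its worst-case expected regret is $\Theta(T/\log^{1/4}T)$ with the published exploration term, and $\Theta(\sqrt T)$ when that term grows as $t^2$. No other power of $t$ achieves this rate.

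## KEYWORDS

Gaussian Process; Multi-armed Bandit; Regret Bounds

## 1 INTRODUCTION

In the Gaussian Process Multi-Armed Bandit (GPMAB) setting, a learner maximizes a function drawn from a Gaussian Process (GP). It observes noisy values and pays for each suboptimal pull. On $N$ arms and with an arbitrary kernel, the reference guarantee is that of GP-UCB [16]. With probability $1-\delta$, its regret is $O(\sqrt{\gamma_TT\log(NT/\delta)})$, where $\gamma_T$ is the maximum information gain.

GP-UCB scores an arm by its own uncertainty. Nuara et al. [9] proposed to score it by the uncertainty it removes from the arms that are likely to be optimal. Their main result (Theorem 1 in [9]) extends the GP-UCB guarantee to every bonus between zero and a multiple of the largest posterior standard deviation. Their Theorem 4 specializes it to DAGP-UCB. The proof applies the information gain bound to the largest posterior variance of each round, although that bound concerns the variance of the pulled arm. Section 5 shows that both theorems fail on two arms.

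The idea behind DAGP-UCB is nevertheless sound, and at the right scale it gives a better bound than the one claimed. Our contributions are:

- a regret bound for a family of distribution-aware algorithms, valid for every nondecreasing exploration term and governed by the geometry of the near-optimal arms (Theorem 1);
- a high-probability bound with leading term $O(\sqrt{n_TT\log(N/\delta)})$, which removes $\log T$ and replaces $\gamma_T$ with the effective dimension (Theorem 2), and a matching lower bound (Theorem 6);
- the exact worst-case order of the regret of DAGP-UCB as a function of its exploration term (Theorem 4), and a proof that its bonus must be changed to obtain a logarithmic dependence on $1/\delta$ (Theorem 5).

Theorem 1 also gives the retuned DAGP-UCB an expected regret of $\tilde O(\sqrt T)$ for every Matérn kernel (Theorem 3).

## 2 RELATED WORKS

A first group of works treats arbitrary kernels on finite domains. Besides the bound of [16], randomized GP-UCB has expected regret $O(\sqrt{\gamma_TT\log N})$ [18], as does the recent PW-UCB [20]. Turning these into high-probability bounds by Markov's inequality costs a factor $1/\delta$.

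A second group exploits specific kernels on a cube. Regret $\tilde O(\sqrt T)$ has been shown for the squared exponential kernel and for Matérn kernels with $\nu>2$ [4, 14, 19, 20]. There, the logarithmic factors of [20] are smaller than ours. For $\nu\le2$, the bound in [20] is $O(\sqrt{\gamma_TT\log T})$. The idea of measuring complexity only near the optimum comes from these works and from [3, 15].

For a fixed linear function, or a function of bounded RKHS norm, elimination algorithms based on optimal designs have bounds of a shape similar to Theorem 2 [2, 7, 8]. They work in phases, whereas ours are index rules that use the full posterior. Janz et al. [5] compare effective dimension and information gain for the usual kernels.

Finally, the online knowledge gradient [13] multiplies a one-step gain by a factor of the order of the horizon, and information-directed sampling [12] trades regret against information about the maximizer. Takeno [17] studies one-step variance reduction at the maximizer as an acquisition function in its own right. Our proofs borrow a trace argument from [11], the design argument of [6], and the change of measure used for lower bounds in [1].

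## 3 PROBLEM STATEMENT

Except in Section 4.2, the domain $\mathcal D$ has $N\ge2$ arms. At round $t$ the learner pulls $x_t$ and observes $f(x_t)$ plus independent $\mathcal N(0,\lambda)$ noise. Let $x^*$ maximize $f$, with ties broken in a fixed order, and let $f^*=f(x^*)$. The regret is
$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$
The operators $\mathbb E_t$ and $\mathbb P_t$ condition on the first $t-1$ observations and on the internal randomness of the policy. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\|X\|_{p,t}$ for the same norm under $\mathbb E_t$.

**Gaussian Process.** The function $f$ is Gaussian, with any known mean and a known kernel satisfying $k(x,x)\le1$. Choose $\phi_x\in\mathbb R^N$ with $k(x,a)=\langle\phi_x,\phi_a\rangle$. After $t$ rounds, the posterior has mean $\mu_t$, standard deviation $\sigma_t$, and kernel
$$k_t(x,a)=\langle M_t\phi_x,M_t\phi_a\rangle,\qquad M_t=\Big(I+\lambda^{-1}\sum_{i\le t}\phi_{x_i}\phi_{x_i}^\top\Big)^{-1/2}.$$
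The matrix $M_t$ is a contraction. Pulling $x$ at round $t$ would leave at $a$ the variance
$$\sigma_{t,x}^2(a)=\sigma_{t-1}^2(a)-\frac{k_{t-1}(x,a)^2}{\lambda+\sigma_{t-1}^2(x)}.\tag{1}$$

**Maximum Information Gain and Effective Dimension.** Let $\gamma_T=\max\frac12\log\det(I+K_T/\lambda)$, where $K_T$ ranges over the Gram matrices of sequences of $T$ arms. By Lemmas 5.3 and 5.4 of [16] and their proofs, every sequence of pulls satisfies
$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le\frac{2\gamma_T}{\log(1+1/\lambda)}.\tag{2}$$

**Definition 1 (Effective Dimension).** *For a distribution $q$ on $\mathcal D$, let $W_q=\sum_xq(x)\phi_x\phi_x^\top$. Define*
$$n_T=\max_q\operatorname{tr}\Big[W_q\big(W_q+\tfrac\lambda TI\big)^{-1}\Big].$$

Clearly $n_T\le\min\{\operatorname{rank}k,\,T/\lambda\}$. The following facts are standard.

**Lemma 1.** *(i) $\lambda n_T\le2\gamma_T/\log(1+1/\lambda)$. (ii) Some subspace of dimension at most $2n_T$ lies within distance $\sqrt{2\lambda n_T/T}$ of every $\phi_x$.*

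*Proof.* (i) Draw the pulls independently from $q$. Convexity of the matrix inverse gives $\mathbb E\sigma_{t-1}^2(x_t)\ge\operatorname{tr}[W_q(I+TW_q/\lambda)^{-1}]$ for $t\le T$. Sum over $t$ and use (2).

(ii) Let $\tau=\lambda/T$, and let $q$ maximize $\log\det(W_q+\tau I)$. First-order optimality gives, for all $x$,
$$\phi_x^\top(W_q+\tau I)^{-1}\phi_x\le\operatorname{tr}[W_q(W_q+\tau I)^{-1}]\le n_T.$$
Take the span of the eigenvectors of $W_q$ with eigenvalue at least $\tau$. Each contributes at least $1/2$ to the trace. On the orthogonal complement, $(W_q+\tau I)^{-1}\succeq I/(2\tau)$. ∎

## 4 UCB-LIKE ALGORITHM FAMILY FOR THE GPMAB SETTING

Fix $p\ge1$, and let $w_t(a)=\mathbb P_t(x^*=a)$ be the maximum distribution. Define the uncertainty at the maximizer, and its reduction by a pull of $x$, as
$$\Phi_t=\Big(\sum_aw_t(a)\sigma_{t-1}(a)^p\Big)^{1/p},\qquad b_t(x)=\Phi_t-\Big(\sum_aw_t(a)\sigma_{t,x}(a)^p\Big)^{1/p}.$$
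Let $\beta_t>0$ be a deterministic nondecreasing exploration term. Write $\eta_t=\sqrt{\beta_t}$ and $\eta_0=0$.

> **Algorithm 1: Distribution-aware UCB-like algorithm**
>
> **Input:** prior, order $p$, exploration term $\beta_t$.
>
> For $t=1,2,\dots$:
> 1. Compute $w_t$ and $b_t$.
> 2. Pull any arm whose index $\mu_{t-1}(x)+\eta_tb_t(x)$ is within $\zeta_t$ of the largest.
> 3. Observe the reward and update the posterior.

The tolerances $\zeta_t\ge0$ may depend on the past and on $x_t$. We assume that $\sum_{t\le T}\zeta_t\le\bar\zeta$ for a deterministic $\bar\zeta$. Exact maximization has $\bar\zeta=0$.

Since $0\le b_t(x)\le\max_a\sigma_{t-1}(a)$, the exact rule belongs to the family of [9]. For $p=1$ it is DAGP-UCB, with the weights defined in Eq. (35) of [9]. Our upper bounds need these weights to come from the joint posterior, not from the product of marginals in Eq. (36) of [9].

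### 4.1 Finite Domain

For $m>0$, set
$$L=\sqrt{2p+2\log(4N)},\qquad\theta_m=\frac1{400L\sqrt{\log(e+m)}}.$$
The next quantity measures how well a low-dimensional subspace approximates the arms. Arms with a large gap need only a rough approximation.

**Definition 2 (Local Width).** *For $g:\mathcal D\to\mathbb R$, let $\varepsilon_m(g)$ be the minimum of*
$$\sqrt{\lambda n/m}+(pn/m)^{2/3}+\omega$$
*over $n\ge1$, $\omega\ge0$, and subspaces $U$ with $\dim U\le n$ such that*
$$\operatorname{dist}(\phi_x,U)\le\omega+\theta_m\big(\max g-g(x)\big)\qquad\text{for all }x\in\mathcal D.$$

The minimum is attained by compactness, and it is bounded and continuous in $g$.

**Theorem 1.** *Let $\kappa_t=L+\eta_t-\eta_{t-1}$ and $m_t=\eta_t/\kappa_t$, and put*
$$B=\bar\zeta+1600\sum_{t=1}^T\kappa_t\,\|\varepsilon_{m_t}(f)\|_p.$$
*Algorithm 1 satisfies $\mathbb ER_T\le B$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
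$$R_T\le3(2/\delta)^{2/p}B.$$

*Proof.* In Steps 1–3 we fix a round $t$ and drop the time indices. Let $h=f-\mu$ and $\Delta(x)=\mathbb E_tf^*-\mu(x)\ge0$. Note that $\sum_aw(a)\sigma(a)\le\Phi\le1$.

We use two standard facts. First, a centered Gaussian variable $X$ and an event $\mathcal A$ of positive probability satisfy
$$\mathbb E[X\mid\mathcal A]\le\sqrt{2\operatorname{Var}(X)\log(1/\mathbb P(\mathcal A))}.\tag{3}$$
This follows from Jensen's inequality for $e^{sX}$, optimized over $s$.

Second, the Maurey–Pisier inequality [10, Theorem 2.2] states that, for Lipschitz $F$ and independent standard Gaussian vectors $Z,Z'$,
$$\|F(Z)-\mathbb EF(Z)\|_p\le\tfrac\pi2\|\langle\nabla F(Z),Z'\rangle\|_p.$$
Apply it to $F(z)=\max_a\{\mu(a)+\langle M\phi_a,z\rangle\}$, whose gradient has norm $\sigma(x^*)$ almost everywhere. A standard normal variable has $L^p$ norm at most $\sqrt p$. Hence $Y=f^*-\mathbb E_tf^*$ satisfies
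$$\|Y\|_{p,t}\le\tfrac\pi2\sqrt p\,\Phi\le\tfrac32L\Phi.\tag{4}$$

*Step 1: gaps.* We have $0\le f^*-f(x)=\Delta(x)+Y-h(x)$, so $h(x)_+\le\Delta(x)+|Y|$. The negative part of $h(x)$ has the same conditional law as its positive part. Therefore
$$\|f^*-f(x)\|_{p,t}\le2\Delta(x)+2\|Y\|_{p,t}\le3\big(\Delta(x)+L\Phi\big).\tag{5}$$

The set $H=\{a:w(a)\ge1/(2N)\}$ has $w(H)\ge1/2$. By (3) and (4),
$$\sum_{a\in H}w(a)\Delta(a)=\mathbb E_t\big[(h(x^*)-Y)\mathbf 1_{x^*\in H}\big]\le L\Phi+\tfrac12\mathbb E_t|Y|\le2L\Phi.$$
So some arm $o\in H$ satisfies
$$\Delta(o)+L\sigma(o)\le6L\Phi.\tag{6}$$
On the event $x^*=a$ we have $\mu(o)-\mu(a)\le h(a)-h(o)$. Whenever $w(a)>0$, (3) thus gives
$$\Delta(a)\le\Delta(o)+\big(\sigma(a)+\sigma(o)\big)\sqrt{2\log(1/w(a))}.\tag{7}$$

*Step 2: an arm correlated with the uncertain maximizers.* Let $\bar\varepsilon=\mathbb E_t\varepsilon_m(f)$, so that $\bar\varepsilon\ge m^{-2/3}$. Suppose that $\Phi\ge222\bar\varepsilon$. For arms with $\sigma(a)>0$, put
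$$z_a=\frac{\sigma(a)}\Phi,\qquad v(a)=w(a)z_a^p,\qquad\chi_a=\sqrt{\max\{1,\log z_a\}},\qquad e_a=\frac{M\phi_a}{\sigma(a)}.$$
Then $v$ is a probability distribution and the $e_a$ are unit vectors. The set
$$G=\{a:z_a\ge1/4,\ v(a)\ge1/(4N)\}$$
has $v(G)\ge1-4^{-p}-1/4\ge1/2$. Let $\bar v$ be $v$ conditioned on $G$.

For $a\in G$ we have $2\log(1/w(a))\le2\log(4N)+2p\log z_a\le L^2\chi_a^2$. By (6) and (7),
$$\Delta(a)\le L\chi_a\big(\sigma(a)+6\Phi\big)\le25L\chi_a\sigma(a).\tag{8}$$
Also $z_a\le1/\Phi\le m^{2/3}$, so $\chi_a\le\sqrt{\log(e+m)}$. It follows that
$$\mathbb E_t\sum_a\bar v(a)\,\frac{\theta_m(f^*-f(a))}{\sigma(a)}\le\frac1{16}.$$
By Markov's inequality, this sum is at most $1/4$ with conditional probability at least $3/4$. Likewise, $\varepsilon_m(f)\le2\bar\varepsilon$ with conditional probability at least $1/2$. Fix a function $g$ with both properties, and let $(n,\omega,U)$ attain $\varepsilon_m(g)$. Then
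$$\sqrt{\lambda n/m}+(pn/m)^{2/3}+\omega\le\Phi/111.\tag{9}$$
Since $M$ is a contraction,
$$\sum_a\bar v(a)\operatorname{dist}(e_a,MU)\le\frac{4\omega}\Phi+\frac14\le\frac12.$$

Let $\Pi$ be the orthogonal projection onto $MU$, and let $V=\sum_a\bar v(a)e_ae_a^\top$. The distances above are at most one, so $\operatorname{tr}(\Pi V)\ge1/2$. By Cauchy–Schwarz, $\operatorname{tr}V^2\ge1/(4n)$. Now $\operatorname{tr}V^2=\sum_{x,a}\bar v(x)\bar v(a)\langle e_x,e_a\rangle^2$ and $v\ge\bar v/2$. Hence some $x\in G$ satisfies
$$\sum_av(a)\langle e_x,e_a\rangle^2\ge\frac1{8n}.\tag{10}$$

*Step 3: the index of this arm is large.* Put $r_a=\langle e_x,e_a\rangle^2\sigma^2(x)/(\lambda+\sigma^2(x))$. By (1),
$$\frac{b(x)}\Phi=1-\Big(\sum_av(a)(1-r_a)^{p/2}\Big)^{1/p}\ge\sum_av(a)\frac{r_a}{2+pr_a}.$$
Here we used $1-y^{1/p}\ge(1-y)/p$ and $(1-r)^{p/2}\le e^{-pr/2}\le2/(2+pr)$. With (10), this gives
$$\frac{b(x)}\Phi\ge\frac1{8n}\cdot\frac{\sigma^2(x)}{2\lambda+3p\sigma^2(x)}\ge\frac1{40n}\min\Big\{\frac{\sigma^2(x)}\lambda,\frac1p\Big\}.$$
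From $1/4\le z_x\le1/\Phi$ and $\Phi\le1$ we get $z_x\chi_x\le\min\{4z_x^2,\Phi^{-3/2}\}$. So (9) yields
$$\frac{m\,b(x)}\Phi\ge\frac1{40}\min\big\{111^2z_x^2,\ 111^{3/2}\Phi^{-3/2}\big\}\ge29z_x\chi_x.$$
Since $\eta=\kappa m$, $\kappa\ge L$ and $\Phi\le4\sigma(x)$, (8) implies
$$\eta\,b(x)\ge29\kappa\chi_x\sigma(x)\ge\Delta(x)+\kappa\Phi.$$

If instead $\Phi<222\bar\varepsilon$, then (6) gives $\eta b(o)-\Delta(o)\ge-6\kappa\Phi\ge\kappa\Phi-1600\kappa\bar\varepsilon$. The index differs from $\eta b-\Delta$ by a constant. In both cases, therefore, the pulled arm satisfies
$$\Delta_t(x_t)+\kappa_t\Phi_t\le\eta_tb_t(x_t)+\zeta_t+1600\kappa_t\,\mathbb E_t\varepsilon_{m_t}(f).\tag{11}$$

*Step 4: telescoping in $L^p$.* We have $\mathbb E_tw_{t+1}=w_t$, and $\sigma_t=\sigma_{t,x_t}$ is known before the reward is observed. Thus
$$\|\Phi_{t+1}\|_{p,t}=\Phi_t-b_t(x_t).$$
Let $c_t=\Delta_t(x_t)+L\Phi_t$ and
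$$X_t=\eta_{t-1}\Phi_t+\sum_{i<t}c_i+\Big(\bar\zeta-\sum_{i<t}\zeta_i\Big).$$
The last two terms of $X_{t+1}$ are nonnegative and known at round $t$. The conditional Minkowski inequality and (11) give
$$\|X_{t+1}\|_{p,t}\le X_t+\Delta_t(x_t)+\kappa_t\Phi_t-\eta_tb_t(x_t)-\zeta_t\le X_t+1600\kappa_t\,\mathbb E_t\varepsilon_{m_t}(f).$$
Take unconditional norms and iterate from $X_1=\bar\zeta$. The sum $A=\sum_{t\le T}c_t$ then satisfies $\|A\|_p\le B$. In particular, $\mathbb ER_T=\mathbb E\sum_t\Delta_t(x_t)\le B$.

*Step 5: realized regret.* Let $Q=\sum_t(f^*-f(x_t))^p/c_t^{p-1}$. Rounds with $c_t=0$ are omitted, since by (5) they have zero regret almost surely. Hölder's inequality gives $R_T^p\le A^{p-1}Q$, and (5) gives $\mathbb EQ\le3^p\mathbb EA\le3^pB$.

By Markov's inequality, with probability at least $1-\delta$ we have both $A\le(2/\delta)^{1/p}B$ and $Q\le(2/\delta)3^pB$. The claim follows. ∎

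The following case is our replacement for the main theorem of [9].

**Theorem 2.** *Let $\delta\in(0,1)$. Run Algorithm 1 with $p=2\log(e/\delta)$ and $\beta_t=L^2t^2$. For each $T$, put $n=\max\{1,n_T\}$. With probability at least $1-\delta$,*
$$R_T\le C\sqrt{\log(N/\delta)}\,\Big(\sqrt{\lambda nT}+(pn)^{2/3}T^{1/3}\Big)+9\bar\zeta,$$
*where $C$ is an absolute constant. In particular, if $\bar\zeta=0$ and $T\ge p^4n/\lambda^3$, then with the same probability*
$$R_T\le2C\sqrt{\lambda\,n\,T\log(N/\delta)}.$$

*Proof.* Here $\kappa_t=2L$, $m_t=t/2$, $L^2=O(\log(N/\delta))$ and $(2/\delta)^{2/p}\le e$. The subspace of Lemma 1(ii) gives, for every $f$,
$$\varepsilon_{t/2}(f)\le\sqrt{4\lambda n/t}+(4pn/t)^{2/3}+\sqrt{2\lambda n/T}.$$
Sum over $t$ and apply Theorem 1. ∎

By Lemma 1(i), when $n_T\ge1$ the leading term is at most a constant times the bound of [9, 16] with $T$ deleted from the logarithm. The gain is usually larger. On a fixed domain, $n_T$ is bounded while $\gamma_T$ grows as $\log T$, so the bound drops from $\sqrt T\log T$ to $\sqrt T$. For fixed $\lambda$, the same proof with $p=1$ gives expected regret $O(\sqrt{nT\log N})$, against $O(\sqrt{\gamma_TT\log N})$ in [18, 20].

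The tolerance restores the free choice of weights intended in [9]. One may add to the index any bonus between $0$ and $\sqrt{\beta'}\,\sigma_{t-1}(x)$. By (2), this corresponds to $\bar\zeta=\sqrt{2\beta'\gamma_TT/\log(1+1/\lambda)}$.

### 4.2 Compact Domains

Theorem 2 ignores the gaps in Definition 2. Using them can save a polynomial factor. For a Matérn kernel, $\sqrt{\gamma_TT}$ has order $T^{(\nu+d)/(2\nu+d)}$ [5], while Theorem 1 gives the following.

**Theorem 3.** *Let $f$ be a centered Matérn process on $[0,1]^d$ with any smoothness $\nu>0$. Run DAGP-UCB with $\beta_t=L^2t^2$ on a sufficiently fine uniform grid of $N=T^{O(1)}$ points. Its regret against the maximum over the cube satisfies*
$$\mathbb ER_T=O\big(\sqrt T\,(\log T)^{1+3d/(4\nu)}\big),$$
*with constants depending on the kernel, $d$ and $\lambda$.*

*Proof.* Matérn paths are Hölder continuous with an integrable Hölder constant. A grid of polynomial size therefore adds $O(1)$ to the expected regret. From now on, maxima and gaps refer to the grid. Recall that the spectral density is of order $(1+|\xi|^2)^{-\nu-d/2}$.

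*Approximation in a cube.* On a cube of side $r$, use tensor Lagrange interpolation of a fixed degree $i>\nu$ at equispaced nodes. Its error on a plane wave of frequency $\xi$ is $O(\min\{1,r|\xi|\}^i)$. Its error on $f$, at any point of the cube, thus has variance
$$O\Big(\int\min\{1,r|\xi|\}^{2i}\,|\xi|^{-2\nu-d}\,d\xi\Big)=O(r^{2\nu}).$$
Identify $\phi_x$ with $f(x)\in L^2$, and project the values at the nodes onto the span of the $\phi_x$. This gives a subspace of dimension $O(1)$ within distance $O(r^\nu)$ of all arms in the cube.

*Few cubes are near-optimal.* Let $J=\lceil\nu^{-1}\log_2T\rceil$, $\rho=\sqrt{8dJ}$ and $h_j=c\,2^{-j\nu}/\rho$, with a small constant $c\le1$. For $0\le j\le J$, call a dyadic cube of side $2^{-j}$ *active* if it contains an arm with gap at most $h_j$.

For a dyadic cube $S$ of this side, take a rescaled smooth bump $\psi$ that equals one on $S$ and vanishes outside the open tripled cube $3S$. By scaling of its Fourier transform, its RKHS norm is $O(2^{j\nu})$. So $2h_j\psi$ has norm $s\le1/\rho$ when $c$ is small. If $S$ is active, the maximizer of $f+2h_j\psi$ lies in $3S$.

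By the Cameron–Martin formula, the log-likelihood ratio of the shifted law to the original one is $\mathcal N(s^2/2,s^2)$ under the shifted law. It exceeds one with probability at most $e^{-\rho^2/8}\le2^{-dJ}$. Hence
$$\mathbb P(S\text{ is active})\le e\,\mathbb P(x^*\in3S)+2^{-dJ}.$$
Summing over $S$, each level has at most $3^de+1$ active cubes in expectation.

*The subspace.* Cut each active cube of level $j$ into $O((\rho/\theta_T)^{d/\nu})$ subcubes, small enough that the approximation error is at most $\theta_Th_{j+1}$. Let $U$ be the sum of all their subspaces. Since $\rho/\theta_T=O(\log^{3/2}T)$,
$$\mathbb E\dim U=O\big((\log T)^{1+3d/(2\nu)}\big).$$
Given an arm $x$, let $j$ be the last level at which it lies in an active cube. This level exists because the whole cube is active. If $j<J$, the gap of $x$ exceeds $h_{j+1}$. If $j=J$, then $\theta_Th_{j+1}\le1/T$. In both cases,
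$$\operatorname{dist}(\phi_x,U)\le1/T+\theta_T\big(f^*-f(x)\big).$$
As $\theta_T\le\theta_{t/2}$ for $t\le T$, the subspace $U$ is admissible in Definition 2 with $\omega=1/T$. Theorem 1 with $p=1$, Jensen's inequality and $L=O(\sqrt{\log T})$ complete the proof. ∎

## 5 THE DAGP-UCB ALGORITHM

Theorem 2 makes two changes to DAGP-UCB: a quadratic exploration term and an order $p>1$. We now show that the original choices cannot be kept. In this section $p=1$, $\lambda=1$ and $\bar\zeta=0$.

### 5.1 Exploration Term Design

**Theorem 4.** *Fix $N\ge2$. Let $\mathcal R_T$ be the supremum of the expected regret of DAGP-UCB over all priors on at most $N$ arms.*

1. *With the term $\beta_t=2\log(t^2\pi^2|\mathcal D|/(6\delta))$ of [9] and fixed $\delta$, we have $\mathcal R_T=\Theta(T/\log^{1/4}T)$.*
2. *With $\beta_t=t^\alpha$ and $0\le\alpha\le3$, we have $\mathcal R_T=\Theta\big(T^{\max\{1-\alpha/4,\ (\alpha-1)/2\}}\big)$.*

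*Proof. Upper bounds.* In all these cases $m_t$ is bounded away from zero, so $U=\mathbb R^N$ gives $\varepsilon_{m_t}(f)=O(m_t^{-1/2})$. For the logarithmic term and for $\alpha\le2$, we have $\kappa_t=\Theta(1)$ and $m_t=\Theta(\eta_t)$. For $\alpha>2$, we have $\kappa_t=\Theta(t^{\alpha/2-1})$ and $m_t=\Theta(t)$. Theorem 1 gives the stated orders.

The lower bounds use two arms and the linear kernel, so $f(x)=xZ$ with $Z\sim\mathcal N(0,1)$. Let $\hat Z$ be the current posterior mean of $Z$.

*(a) Too little exploration.* Suppose that $j=\lceil\eta_T\rceil\le T/2$. Take $\mathcal D=\{0,s\}$ with $s=j^{-1/2}$. Arm $0$ has index zero and reveals nothing. Since $\sigma-\sigma/\sqrt{1+\sigma^2}\le\sigma^3/2$, the index of arm $s$ is at most
$$s\hat Z+\eta_Ts^3/2\le s(\hat Z+1/2).$$
Draw the noises $\xi_1,\xi_2,\dots$ of arm $s$ in advance. After $j$ pulls of that arm, $\hat Z=(Z+Z')/2$, where $Z'=s\sum_{i\le j}\xi_i$ is standard normal and independent of $Z$.

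The event $\{Z\ge1,\ Z+Z'<-1\}$ has a probability $c_0>0$ that is an absolute constant. On this event arm $s$ is optimal but is pulled at most $j$ times, so $R_T\ge T/(2\sqrt j)$. This settles the logarithmic term and $\alpha<2$.

*(b) The case $\alpha=2$.* Take $\mathcal D=\{0,s\}$ with $s=T^{-1/2}$. The posterior variance of $Z$ stays at least $1/2$, so $\mathbb E\hat Z^2\le1/2$. Each round has expected regret at least
$$s(\mathbb EZ_+-\mathbb E\hat Z_+)\ge s\big(1/\sqrt{2\pi}-1/\sqrt8\big)\ge s/25.$$

*(c) Too much exploration.* Suppose that $T\ge4$ and $\eta:=\eta_{\lceil T/2\rceil}\ge24T$. Take $\mathcal D=\{s,2s\}$ with $s=\min\{1/2,\ \eta/(24T^{3/2})\}$, so that $Ts^2\ge1$. Before any round $t\le T$, the posterior precision $P$ of $Z$ satisfies $P+4s^2\le5Ts^2$. Hence
$$b_t(2s)-b_t(s)\ge s\big[(P+s^2)^{-1/2}-(P+4s^2)^{-1/2}\big]\ge\frac{3s^3}{2(5Ts^2)^{3/2}}\ge\frac1{8T^{3/2}}.$$
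For $t\ge\lceil T/2\rceil$, arm $2s$ is therefore pulled whenever $\hat Z>-3$. By Chebyshev's inequality,
$$\mathbb P(Z\le-1,\ \hat Z>-3)\ge\mathbb P(Z\le-1)-1/9\ge1/25.$$
On this event the round costs at least $s$. So $\mathbb ER_T\ge Ts/50$, which settles $\alpha>2$. ∎

In case (a), the published DAGP-UCB has regret $\Omega(T/\log^{1/4}T)$ with probability at least $c_0$, while $\gamma_T\le\frac12\log(1+T)$. This contradicts Theorems 1 and 4 of [9] for $\delta<c_0$ and large $T$. The argument uses only $w_t\le1$, so it also covers weights computed from the marginals.

### 5.2 Uncertainty Term Design

**Theorem 5.** *For all large $T$ and every nondecreasing exploration term, there is a two-armed linear prior on which DAGP-UCB has $R_T\ge T/200$ with probability greater than $T^{-4}$.*

*Proof.* Let $\eta=\eta_{\lceil T/2\rceil}$. If $\eta\ge12T^{3/2}$, use case (c), where now $s=1/2$. Among the rounds $t\ge\lceil T/2\rceil$, the fraction that cost at least $s$ has mean at least $1/25$. It is thus at least $1/50$ with probability at least $1/50$, and then $R_T\ge T/200$.

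Otherwise, take $\mathcal D=\{0,1\}$ and $u=\sqrt{\log(12T^{3/2})}$. The event $\{1\le Z\le2,\ \xi_1\le-2u-2\}$ has probability $T^{-3+o(1)}$. On it, one pull of arm $1$ leaves the posterior $\mathcal N(\hat Z,1/2)$ with $\hat Z\le-u$. That arm then has weight at most $e^{-u^2}$. Up to round $\lceil T/2\rceil$, its index is at most $-u+\eta e^{-u^2}<0$. Hence $R_T\ge T/2-1$. ∎

On the same priors, Theorem 2 with $\delta=T^{-4}$ gives regret $O(\sqrt{T\log T})$.

## 6 LOWER BOUND

The leading term of Theorem 2 is optimal up to an absolute constant, whether it is expressed through $n_T$ or through $\gamma_T$.

**Theorem 6.** *There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $1\le n\le\sqrt N$, $T\ge\lambda n$ and $0<\delta\le1/2$. There is a centered prior on $N$ arms, with $n_T\le n$ and $\gamma_T\le n/2$, under which every policy has*
$$R_T\ge c\sqrt{\lambda nT\log(N/\delta)}$$
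*with probability greater than $\delta$.*

*Proof.* Let $f=sZ$, with $Z\sim\mathcal N(0,I_N)$ and $s^2=\lambda n/T$. Trace bounds give $n_T\le n$ and $\gamma_T\le n/2$. Note that $Ts=\sqrt{\lambda nT}$. Let $F_a$ be the fraction of rounds spent on arm $a$. We use the chain rule for the KL divergence between bandit histories [7, Lemma 15.1].

*Case $\delta\le N^{-128}/8$.* Put $z^2=\frac12\log(1/(8\delta))$. Then $z\ge8\sqrt{\log N}$ and $z^2=\Omega(\log(N/\delta))$. Choose $a$ with $\mathbb EF_a\le1/N$.

Let $\mathbb P$ be the joint law of $Z$ and the history. Obtain $\mathbb Q$ from $\mathbb P$ by adding $z$ to $Z_a$ after the history has been generated. Then
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{z^2}2+\frac{nz^2}2\mathbb EF_a\le z^2.$$
Consider the event
$$\mathcal A=\Big\{F_a\le\tfrac12,\ Z_a-\max_{x\ne a}Z_x\ge\tfrac z2\Big\}.$$
Under $\mathbb Q$ it holds whenever $F_a\le1/2$ and all coordinates were at most $z/4$ in absolute value before the shift. So $\mathbb Q(\mathcal A)\ge1-3/N\ge1/2$.

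Data processing gives $\mathbb Q(\mathcal A)\log(1/\mathbb P(\mathcal A))\le z^2+\log2$. Hence $\mathbb P(\mathcal A)\ge e^{-2z^2}/4=2\delta$. On $\mathcal A$ we have $R_T\ge Tsz/4$.

*Case $\delta>N^{-128}/8$.* Here $\log(N/\delta)=O(\log N)$. Let $D_a(y)$ be the KL divergence of the law of the history relative to its law given $Z_a=y$. Couple the two by replacing coordinate $a$ with $y$. This gives $D_a(y)\le\frac n2\mathbb E[F_a(Z_a-y)^2]$. Since $\mathbb E\max_aZ_a^2\le2\log N+2$,
$$\sum_aD_a(y)\le n(y^2+2\log N+2).$$
For $y\ge y_0:=\sqrt{1.8\log N}$, the inequalities of Pinsker and Cauchy–Schwarz yield
$$\sum_a\mathbb E[F_a\mid Z_a=y]\le1+\sqrt{\tfrac N2\sum_aD_a(y)}\le3N^{3/4}y.$$
Integrating against the normal density gives
$$\mathbb E\sum_aF_a\mathbf 1_{Z_a\ge y_0}\le3N^{3/4}e^{-y_0^2/2}=3N^{-0.15}.$$
Moreover, $\max_aZ_a\ge\sqrt{1.9\log N}$ with probability tending to one. For large $N_0$, with probability greater than $1/2$, at least half of the rounds therefore cost at least $s(\sqrt{1.9}-\sqrt{1.8})\sqrt{\log N}$ each. ∎

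## 7 CONCLUSIONS AND FUTURE WORKS

Exploration driven by the maximum distribution attains the optimal high-probability regret $\sqrt{\lambda n_TT\log(N/\delta)}$. It does so with a quadratic exploration term, and with the uncertainty at the maximizer measured in $L^p$ for $p$ of order $\log(1/\delta)$.

Three limitations remain. First, the guarantee holds for each horizon separately, whereas that of [16] holds for all horizons at once. Second, when $T<p^4n/\lambda^3$ the second term of Theorem 2 dominates, and the bound of [16] may then be smaller. Third, the algorithms use the exact maximum distribution, whose small probabilities matter when $p$ is large. Removing these limitations and reducing the constants are natural next steps.
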